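# Worst-Case Regret of Exact Thompson Sampling for Mixed Policy Scopes and General Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive trial of treatment regimens is run on one population of patients, so its guarantee should hold for that population and not only on average over a prior. For regimens with mixed scopes, Zhang and Bareinboim gave an optimistic algorithm with a worst-case guarantee and a Thompson sampling algorithm with an average-case one. We show that their Thompson sampler can suffer linear regret in a fixed causal model. We then prove that the choice of prior alone closes this gap, in every totally bounded model class. For each horizon, some prior makes the worst-case regret of exact Thompson sampling equal to its Bayesian regret, up to an arbitrarily small error. One prior serves all horizons at a polylogarithmic cost. Consequently, unmodified Thompson sampling with a fixed prior matches the optimistic rate for every causal diagram and mixed scope, up to logarithms. It also attains the minimax rates of linear bandits and tabular reinforcement learning, up to logarithms and a lower-order term. The priors come from a fixed-point theorem, and we do not give an efficient construction.

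## 1 Introduction

Online learners usually explore in one of two ways. An *optimistic* learner searches all models consistent with its data for the one that promises the most reward. A *Thompson sampler* [2] draws one model from its posterior and acts optimally for it. The second method needs no search over models, but its general guarantees are Bayesian: they bound the regret averaged over the prior [3, 4, 5]. Near-optimal worst-case guarantees for structured problems typically require a change to the algorithm. The posterior is inflated [7], the best of several samples is used [9], or a bonus tuned to the horizon is added [10, 11].

The difference matters when the learner must also decide which variables to intervene on. For instance, a hospital may leave the choice of a drug to its physicians or prescribe it to everyone. These policies have different *scopes*, and unobserved patient traits link their outcomes. Zhang and Bareinboim [1] proposed two algorithms for such problems. CAUSAL-UCB* has a regret bound in every environment, but solves polynomial programs over causal models. CAUSAL-TS* avoids those programs by sampling a model with finitely many latent states. Its bound has the same form, but is Bayesian.

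This paper asks whether exact Thompson sampling can have the guarantee of the first algorithm. Our contributions are as follows.

1. With the prior of [1], or any bounded reweighting of it, it cannot. The regret is linear in a model with four observed variables (Thm. 1).
2. In every totally bounded model class, a Bayesian regret bound that holds for all priors becomes a worst-case bound under one suitable prior (Thms. 2 and 3). This is our main result.
3. For every diagram and mixed scope, one reweighting of the prior of [1] gives both a $\tilde O(\sqrt T)$ worst-case bound and polylogarithmic regret in each model (Thm. 4).
4. Exact Thompson sampling attains worst-case regret $O(\sqrt{KT})$ in $K$-armed bandits with a known horizon. Without knowing the horizon, it attains $\tilde O(d\sqrt T)$ in linear bandits and a leading term $\tilde O(\sqrt{H^3SAT})$ in episodic Markov decision processes (Sec. 4).

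Proofs are in Appendix A, and earlier work is discussed in Appendix B.

### 1.1 Preliminaries

We write $\Omega_{\boldsymbol X}$ for the domain of variables $\boldsymbol X$, and $\|\cdot\|_{TV}\in[0,1]$ for total variation distance. The notation $\tilde O$ hides logarithmic factors.

A structural causal model (SCM) generates each endogenous variable $V\in\boldsymbol V$ by a function $f_V$ of its parents in an acyclic diagram $\mathcal G$. The exogenous variables are independent and unobserved. Endogenous domains are finite and fixed.

For $\boldsymbol C\subseteq\boldsymbol V$, the set $Pa(\boldsymbol C)$ consists of $\boldsymbol C$ and its endogenous parents. The c-factor $Q[\boldsymbol C]=P(\boldsymbol c\mid \mathrm{do}(\boldsymbol v\setminus\boldsymbol c))$ depends only on the values of $Pa(\boldsymbol C)$. The c-components of a set $\boldsymbol W$ are its connected components when two variables are joined if they share an exogenous parent. The factor $Q[\boldsymbol W]$ is the product of the c-factors of these components [14].

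A *scope* $\mathcal S$ specifies a set of actions $\boldsymbol X(\mathcal S)$ and a set of context variables for each action. Replacing the parents of each action by its context gives a diagram $\mathcal G_{\mathcal S}$, assumed acyclic. A policy with scope $\mathcal S$ gives a decision rule for each action. A *mixed scope* $\mathbb S$ is a set of scopes, and $\Pi_{\mathbb S}$ contains all their policies. The reward $Y\in[0,1]$ has at least two values and is never an action.

A *canonical* SCM has finite exogenous domains of prescribed sizes $d_U$. By [1, Thm. 2], there are sizes, depending only on $\mathcal G$ and the endogenous domains, for which canonical SCMs reproduce the c-factors of every SCM compatible with $\mathcal G$. The *canonical prior* $\rho_{\rm can}$ of [1] draws each $P(U)$ uniformly from its simplex and each $f_V$ uniformly from all functions, independently.

## 2 Thompson Sampling over Mixed Policy Spaces

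We use a setting that includes mixed scopes and the other standard episodic problems.

**Definition 1.** A *model class* consists of models $M\in\mathscr M$ and policies $\pi\in\Pi$. Deploying $\pi$ in $M$ produces an observation with law $P_M^\pi$ and has expected reward $\mu_M(\pi)\in[0,1]$. A fixed rule assigns to each model an optimal policy $\pi_M$. All spaces are standard Borel and all maps are measurable.

For mixed scopes, $P_M^\pi=P_M(\boldsymbol V\mid\mathrm{do}(\pi))$ and $\mu_M(\pi)=\mathbb E_M[Y\mid \mathrm{do}(\pi)]$. We take $\pi_M$ to be deterministic. Alg. 1 is then CAUSAL-TS* with exact posterior sampling.

> **Algorithm 1** TS($\rho$)
>
> For episodes $t=1,2,\dots$:
> 1. Draw $M_t$ from the posterior of $\rho$ given the history $\mathcal H_t$ of earlier policies and observations.
> 2. Deploy $\pi_t=\pi_{M_t}$ and record the observation.

Our results hold for any version of the posterior, so the behavior on histories of prior probability zero is arbitrary.

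Let $g_M(\pi)=\mu_M(\pi_M)-\mu_M(\pi)$ be the gap of $\pi$. For $p\in\{1,2\}$ define

$$R_p(T,\rho,M)=\mathbb E\sum_{t=1}^T g_M(\pi_t)^p,\qquad \bar R_p(T,\rho)=\int R_p(T,\rho,M)\,\rho(dM),$$

where the expectation is over a run of TS($\rho$) in $M$. Thus $R=R_1$ is the expected regret in $M$, and $\bar R=\bar R_1$ is the Bayesian regret.

### 2.1 Linear Regret under the Canonical Prior

Consider the diagram

$$U_1\to Z\to X\to Y\leftarrow W,\qquad U_2\to W,\quad U_2\to X,\quad U_2\to Y. \tag{1}$$

The instrument $Z$, treatment $X$ and outcome $Y$ are binary, and $W\in\{1,2,3\}$ is a patient stratum. Let $\mathbb S=\{\emptyset,\{\langle X,\emptyset\rangle\}\}$. The learner may either observe the natural treatment or set $X$.

**Theorem 1.** *Take canonical SCMs for (1) with $d_{U_1}\ge2$ and $d_{U_2}\ge12$. There is a canonical SCM $M^*$ with the following property. For every prior satisfying $C^{-1}\rho_{\rm can}\le\rho\le C\rho_{\rm can}$ with $C<\infty$, there is $c>0$ such that*

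$$R(T,\rho,M^*)\ge cT\quad\text{for all }T.$$

The sizes prescribed in [1] satisfy the hypothesis.

To define $M^*$, let $P(Z=0)=1/8$. For each stratum $w$, choose $a_w$ within $10^{-3}$ of $2/15$, and choose $b_w>c_w$ within $10^{-3}$ of $1/10$. Require that the nine numbers sum to one and that each triple $(a_w,b_w,c_w)$ be linearly independent over $\mathbb Q$. Almost every such choice has the latter property. The variable $U_2$ selects a stratum and a response type [27] with the following probabilities.

| Type | $X$ if $Z=0$ | $X$ if $Z=1$ | $Y$ if $X=0$ | $Y$ if $X=1$ | Mass in $M^*$ | Mass in $M'$ |
|---|---|---|---|---|---|---|
| 1 | 0 | 1 | 0 | 1 | $a_w$ | $a_w$ |
| 2 | 0 | 1 | 1 | 0 | $b_w-c_w$ | $b_w$ |
| 3 | 1 | 0 | 1 | 0 | 0 | $c_w$ |
| 4 | 1 | 1 | 1 | 0 | $c_w$ | 0 |
| 5 | 0 | 0 | 1 | 1 | $c_w$ | 0 |

The models $M^*$ and $M'$ have the same observational law, with reward about $0.65$. Treating everyone earns about $0.7$ in $M^*$ and $0.4$ in $M'$. Because $M'$ uses fewer types, the posterior increasingly favors it. After $n$ observations, the probability of intervening is at most $n^{-3/2+o(1)}$. With positive probability, the learner therefore never intervenes.

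This does not contradict the Bayesian bound of [1], because a single model has prior probability zero. By Lem. 2 below, however, the worst-case regret remains linear over any dense set of models.

## 3 Equalizing Priors

The example suggests giving more mass to the models in which the learner performs badly. Doing so changes the learner, and hence changes which models are bad. We look for a prior that concentrates on its own worst cases. Define

$$\mathrm{dist}(M,N)=\sup_{\pi\in\Pi}\ \max\big\{\|P_M^\pi-P_N^\pi\|_{TV},\ |\mu_M(\pi)-\mu_N(\pi)|\big\}.$$

**Definition 2.** A model class is *totally bounded* if its balls under $\mathrm{dist}$ are measurable and, for every $r>0$, finitely many balls of radius $r$ cover it.

The number of balls will not enter our bounds.

Fix $p\in\{1,2\}$, a tolerance $\eta>0$, a base prior $\rho_0$, and a finite or infinite list of horizons $T_1,T_2,\dots$. Fix weights $w_0\ge0$ and $w_1,w_2,\dots>0$ that sum to one.

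For each $j\ge1$, let $\mathcal N_j$ be the centers of a finite cover of radius $r_j=\eta/(20T_j^2)$. For $N\in\mathcal N_j$, let $\kappa_{j,N}$ be any probability measure on the ball around $N$. Put $\beta_j=2\ln(2|\mathcal N_j|)/\eta$.

> **Algorithm 2** REWEIGHT
>
> **Input:** a probability vector $\alpha_j$ on $\mathcal N_j$ for each $j$.
> 1. Form $\nu_j=\sum_N\alpha_j(N)\kappa_{j,N}$ and $\rho=w_0\rho_0+\sum_{j\ge1}w_j\nu_j$.
> 2. Evaluate $\ell_j(N)=\int R_p(T_j,\rho,M)\,\kappa_{j,N}(dM)$.
> 3. Return the probability vectors $\alpha_j'(N)\propto\exp(\beta_j\ell_j(N))$.

We call $\rho$ an *equalizing prior* if it arises from a fixed point of this map. We do not claim that iterating the map converges.

**Theorem 2.** *Every totally bounded class has an equalizing prior $\rho$. It satisfies*

$$\sup_{M\in\mathscr M}R_p(T_j,\rho,M)\le\frac{\bar R_p(T_j,\rho)}{w_j}+\eta\qquad\text{for every }j\ge1. \tag{2}$$

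*The measures $\nu_j$ can be taken finitely supported. If every ball has positive $\rho_0$-mass, they can instead be taken to have densities with respect to $\rho_0$.*

Let $B(T)=\sup_\rho\bar R(T,\rho)$. This is the quantity bounded by any Bayesian analysis of Thompson sampling that is valid for all priors.

**Theorem 3.** *Let $\mathscr M$ be totally bounded.*

*(a) For every $T$ and $\eta>0$, some finitely supported prior $\rho$ satisfies*

$$\sup_M R(T,\rho,M)\le\bar R(T,\rho)+\eta\le B(T)+\eta.$$

*(b) For every prior $\rho_0$ and $\varepsilon\in(0,1]$, there is one prior $\rho\ge(1-\varepsilon)\rho_0$ such that*

$$\sup_M R(T,\rho,M)\le\varepsilon^{-1}(2+\log_2T)^2\,B(2T)+1\qquad\text{for all }T\ge2.$$

The supremum includes models outside the support of $\rho$. In part (b), $\rho$ is within $\varepsilon$ of $\rho_0$ in total variation. For $\varepsilon<1$, its regret averaged over $\rho_0$ is at most $B(T)/(1-\varepsilon)$. An analyst can thus keep most of a preferred prior and almost all of its Bayesian guarantee.

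The usual minimax theorem does not give Thm. 3. A mixture of Thompson samplers need not be a Thompson sampler, and TS($\rho$) need not be a best response to $\rho$. Our argument needs only continuity in $\rho$.

### 3.1 Regret for Mixed Policy Scopes

For each scope $\mathcal S$, fix a topological order of $\mathcal G_{\mathcal S}$. Let $\boldsymbol A_{\mathcal S}$ consist of $Y$ and its endogenous ancestors in $\mathcal G_{\mathcal S}$, and let $\boldsymbol Z_{\mathcal S}=\boldsymbol A_{\mathcal S}\setminus\boldsymbol X(\mathcal S)$.

For $V\in\boldsymbol Z_{\mathcal S}$, let $\boldsymbol C$ be its c-component among the variables of $\boldsymbol Z_{\mathcal S}$ up to and including $V$. Call $\tau=(V,\boldsymbol C)$ a *table*. Its *rows* are the values of $Pa(\boldsymbol C)\setminus\{V\}$, and its size is $|\tau|=|\Omega_{Pa(\boldsymbol C)}|$. The next lemma is the factorization used in [1, 14], stated in an order that respects the scope.

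**Lemma 1.** *Under every policy with scope $\mathcal S$, the law of $V$ given its predecessors in $\boldsymbol A_{\mathcal S}$ is $q_\tau=Q[\boldsymbol C]/\sum_vQ[\boldsymbol C]$. It depends only on the model, the table and the row.*

Let $\mathcal T_{\mathcal S}$ be the set of tables of $\mathcal S$, and let $\mathcal T=\bigcup_{\mathcal S}\mathcal T_{\mathcal S}$. Define

$$\Delta=\max_{\mathcal S\in\mathbb S}\sum_{\tau\in\mathcal T_{\mathcal S}}\sqrt{|\tau|},\qquad \Gamma=\Delta\sum_{\tau\in\mathcal T}\sqrt{|\tau|}\ \le\ |\mathbb S|\Delta^2,\qquad D=\sum_{\tau\in\mathcal T}|\tau|.$$

Here $\Delta$ is the parameter $\Delta(\mathcal G,\mathbb S)$ of [1], evaluated in the chosen orders.

**Proposition 1.** *For every prior on canonical SCMs and every $T\ge2$, $\bar R_2(T,\rho)\le9\Gamma\ln^2(2DT^2)$.*

Because squared gaps accumulate so slowly, it suffices to equalize them at the horizons $2^{2^j}$. Let $\gamma_M$ be the smallest positive gap of a deterministic policy in $M$, with $\gamma_M=1$ if there is none. Let $\lambda_T=(2+\log_2\log_2T)\ln(DT)$.

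**Theorem 4.** *Fix any diagram, mixed scope, exogenous domain sizes and $\varepsilon\in(0,1]$. There is a prior $\rho$, with density at least $1-\varepsilon$ relative to $\rho_{\rm can}$, such that for every canonical SCM $M$ and every $T\ge2$,*

$$R(T,\rho,M)\le\min\left\{13\lambda_T\sqrt{\frac{\Gamma T}{\varepsilon}},\ \ \frac{145\,\Gamma\lambda_T^2}{\varepsilon\,\gamma_M}\right\}. \tag{3}$$

Regret depends on the environment only through its interventional distributions. For sufficiently large $d_U$, (3) therefore holds in every SCM compatible with $\mathcal G$, whatever its latent domains.

For fixed $\varepsilon$, the first bound is $\tilde O(\Delta\sqrt{|\mathbb S|T})$, the rate stated for CAUSAL-UCB* in [1, Thm. 1]. Each episode uses one posterior sample and one planning call. For $\varepsilon<1$, Thm. 1 shows that the density in Thm. 4 cannot in general be bounded.

## 4 Other Environments

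The three classes below have bounded finite-dimensional parameter sets, and $\mathrm{dist}$ is at most a constant times the parameter distance. Hence Thm. 3 applies to each.

**Multi-armed bandits.** For $K$ arms with rewards in $[0,1]$ and any prior, the Bayesian regret of Thompson sampling is at most $14\sqrt{KT}$ [4, Thm. 1].

**Corollary 1.** *For every $K$ and $T$, there is a finitely supported prior under which Thompson sampling has regret at most $14\sqrt{KT}+1$ in every $K$-armed Bernoulli bandit.*

This order is minimax optimal [18]. Independent Gaussian priors lose a factor $\sqrt{\log K}$ [6], which [25] removed by modifying the sampling rule.

**Linear bandits.** Fix a compact action set in the unit ball of $\mathbb R^d$. Action $x$ returns $1/2+\langle x,\theta\rangle$ plus standard Gaussian noise, where $\|\theta\|_2\le1/2$. For bounded features, bounded parameters and sub-Gaussian noise, the Bayesian regret is $O(d\sqrt T\log T)$ under every prior [3, Prop. 3].

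**Corollary 2.** *For every such action set, there is one prior under which Thompson sampling has regret $O(d\sqrt T\log^3T)$ for all $\theta$ and all $T\ge2$.*

The minimax lower bound for the ball is $\Omega(d\sqrt T)$ [18]. Inflating the posterior gives $\tilde O(d^{3/2}\sqrt T)$ [7]. The rate $\tilde O(d\sqrt T)$ was obtained without inflation for smooth, strongly convex action sets in [8].

**Markov decision processes.** Consider episodes of $H$ steps with $S$ states, $A$ actions and a fixed initial state. Rewards are known, and transitions are unknown and depend on the step. Let $\pi_M$ be computed by backward induction. Alg. 1 is then posterior sampling for reinforcement learning (PSRL) [5].

Equalizing priors may correlate different transitions, so we need a sharp Bayesian bound without independence assumptions. We obtain one by combining the method of [5] with the variance analysis of [16].

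**Proposition 2.** *Suppose each step's reward lies in $[0,1/H]$, and let $L=\ln(4HS^2AT^2)$. For every prior,*

$$\bar R(T,\rho)=O\big(L\sqrt{HSAT}+H^2S^2AL^2\big).$$

Applying Thm. 3(b) and multiplying rewards by $H$ gives the following.

**Corollary 3.** *With per-step rewards in $[0,1]$, there is one prior under which PSRL has regret $\tilde O(\sqrt{H^3SAT}+H^3S^2A)$ for all transition kernels and every number of episodes $T$.*

The leading term matches the minimax lower bound [17]. The posterior sampling algorithm of [9] reaches this rate using an inflated posterior and the best of several samples.

## 5 Conclusions

Bayesian analyses of Thompson sampling imply worst-case guarantees for the same algorithm under a suitable fixed prior. For mixed policy scopes, the canonical prior can fail permanently, while a small change in total variation restores the optimistic rate up to logarithms.

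Our bounds hold in expectation, whereas the bound for CAUSAL-UCB* is stated with high probability. The prior depends on the model class, including its policy space, so adversarially changing action sets are not covered. Two questions remain open here: whether equalizing priors can be constructed and sampled efficiently, and whether the logarithmic loss in Thm. 3(b) is necessary.

## A Proofs

### A.1 Existence of Equalizing Priors

We first prove that regret is continuous in the environment and in the prior.

**Lemma 2.** *For every prior $\rho$, all $M,N\in\mathscr M$ and $p\in\{1,2\}$,*

$$|R_p(T,\rho,M)-R_p(T,\rho,N)|\le5T^2\,\mathrm{dist}(M,N).$$

*Proof.* Let $r=\mathrm{dist}(M,N)$. The optimal values differ by at most $r$, so $|g_M-g_N|\le2r$ and $|g_M^p-g_N^p|\le4r$.

The algorithm uses the same rule in both environments. Coupling its runs episode by episode shows that the laws of the histories differ by at most $Tr$ in total variation. The cumulative loss lies in $[0,T]$, so the difference is at most $4Tr+T^2r$. ∎

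**Lemma 3.** *Fix countably many priors $\kappa_i$. For a probability vector $a$, let $\rho_a=\sum_ia_i\kappa_i$. Then*

$$F_i(a)=a_i\int R_p(T,\rho_a,M)\,\kappa_i(dM)$$

*is continuous in $a$ for the $\ell_1$ norm and does not depend on the version of the posterior.*

*Proof.* Draw $I\sim a$ and $M\sim\kappa_I$, and run TS($\rho_a$) in $M$. Let $\mathbb P_t$ be the law of $(I,M,\mathcal H_t)$. Let $m$ be the law of $\mathcal H_t$, and let $k$ be the posterior kernel. Use primes for a second vector $a'$. Put $\delta_t=\|\mathbb P_t-\mathbb P_t'\|_{TV}$, so that $\delta_1=\|a-a'\|_1/2$.

The law of $(\mathcal H_t,M)$ is $m\otimes k$. Therefore

$$\int\|k(h)-k'(h)\|_{TV}\,m(dh)\le\|m\otimes k-m'\otimes k'\|_{TV}+\|m'-m\|_{TV}\le2\delta_t.$$

The two laws of $(I,M,\mathcal H_t,M_t)$ thus differ by at most $3\delta_t$. Given these variables, the next policy and observation follow the same kernel in both processes. Hence $\delta_{t+1}\le3\delta_t$.

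Finally, $F_i(a)$ is the expectation of $\mathbb 1\{I=i\}\sum_{t\le T}g_M(\pi_t)^p$ under $\mathbb P_{T+1}$. So $|F_i(a)-F_i(a')|\le T3^T\delta_1$. Taking $a=a'$ with two versions of the posterior proves the last claim. ∎

**Proof of Theorem 2.** Let

$$\mathcal K=\prod_{j\ge1}\Big\{\text{probability vectors }\alpha_j\text{ on }\mathcal N_j:\ \alpha_j(N)\ge e^{-\beta_jT_j}/|\mathcal N_j|\text{ for all }N\Big\}.$$

With the product topology, this is a nonempty compact convex subset of a locally convex Hausdorff space. Since $0\le\ell_j\le T_j$, REWEIGHT maps $\mathcal K$ into itself.

We check that it is continuous. Because $\sum_jw_j<\infty$, coordinatewise convergence of $\alpha$ implies $\ell_1$ convergence of the mixture weights $w_j\alpha_j(N)$. By Lem. 3, applied to $\rho_0$ and the $\kappa_{j,N}$, each product $w_j\alpha_j(N)\ell_j(N)$ is continuous on $\mathcal K$. The factor $w_j\alpha_j(N)$ is continuous and positive there. Hence $\ell_j(N)$ is continuous, and so is every output coordinate.

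By the Schauder–Tychonoff theorem, a continuous map of such a set into itself has a fixed point. Let $\alpha$ be one, and let $\rho$ be its prior.

Fix $j$. Since $\alpha_j\propto e^{\beta_j\ell_j}$,

$$\beta_j\sum_N\alpha_j(N)\ell_j(N)-\sum_N\alpha_j(N)\ln\alpha_j(N)=\ln\sum_Ne^{\beta_j\ell_j(N)}\ge\beta_j\max_N\ell_j(N).$$

The entropy term is at most $\ln|\mathcal N_j|$. Also, $R_p\ge0$ and $\rho\ge w_j\nu_j$. Therefore

$$\max_N\ell_j(N)\le\int R_p(T_j,\rho,M)\,\nu_j(dM)+\frac\eta2\le\frac{\bar R_p(T_j,\rho)}{w_j}+\frac\eta2.$$

Any $M\in\mathscr M$ lies in the ball around some $N\in\mathcal N_j$, and is within $2r_j$ of every point of that ball. Lem. 2 gives

$$R_p(T_j,\rho,M)\le\ell_j(N)+10T_j^2r_j=\ell_j(N)+\eta/2.$$

This proves (2). For the final two claims, take $\kappa_{j,N}$ to be the point mass at $N$, or $\rho_0$ conditioned on the ball. ∎

**Proof of Theorem 3.** For (a), apply Thm. 2 with $p=1$, the single horizon $T$, and $w_1=1$.

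For (b), take $p=\eta=1$, $T_j=2^j$, $w_0=1-\varepsilon$ and $w_j=\varepsilon/(j(j+1))$. Given $T\ge2$, let $j=\lceil\log_2T\rceil$. Then $T\le T_j\le2T$ and $j(j+1)\le(2+\log_2T)^2$. Both $R$ and $B$ are nondecreasing in the horizon, so (2) gives the claim. ∎

### A.2 Regret Bounds for Mixed Scopes and MDPs

In the two Bayesian proofs, $M\sim\rho$. Given $\mathcal H_t$, the models $M$ and $M_t$ are independent and identically distributed [3, 5]. Define

$$e_t=\mu_{M_t}(\pi_t)-\mu_M(\pi_t),\qquad e_t'=\mu_M(\pi_M)-\mu_{M_t}(\pi_M).$$

These have the same law, and $\mathbb E\mu_{M_t}(\pi_t)=\mathbb E\mu_M(\pi_M)$. Optimality of $\pi_t$ in $M_t$ gives $0\le g_M(\pi_t)\le e_t+e_t'$. Hence

$$\bar R(T,\rho)=\mathbb E\sum_{t\le T}e_t,\qquad \bar R_2(T,\rho)\le4\,\mathbb E\sum_{t\le T}e_t^2. \tag{4}$$

**Proof of Lemma 1.** The variables of $\boldsymbol A_{\mathcal S}$ up to and including $V$ form an ancestral set in $\mathcal G_{\mathcal S}$. Their joint law is the product of the decision rules of their actions and the c-factor of their remaining variables. That c-factor splits over c-components. Since $V$ comes last, only $Q[\boldsymbol C]$ involves $v$. Normalizing over $v$ gives the claim.

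A row with denominator zero is never reached. We define $q_\tau$ to be uniform on such a row. ∎

**Proof of Proposition 1.** Let $L=\ln(2DT^2)$. Since $D,T\ge2$, we have $L\ge2+\ln T$.

Consider a row of a table $\tau=(V,\boldsymbol C)$. Let $n$ count its visits before episode $t$, over all scopes that contain $\tau$. Let $\bar n=\max\{n,1\}$, and let $\hat q$ be the empirical law, uniform if $n=0$. Say that a model *fits* $\mathcal H_t$ if every row satisfies

$$\|q_\tau-\hat q\|_1\le\sqrt{2|\Omega_V|L/\bar n}.$$

This is automatic when $n=0$.

Given $M$, Lem. 1 lets us generate the successive values recorded in each row from an i.i.d. sequence. For $n$ samples on $k$ values, Hoeffding's inequality and a union bound over subsets give

$$\Pr(\|\hat q-q\|_1\ge x)\le2^ke^{-nx^2/2}.$$

A union bound over at most $D$ rows and $n\le T$ shows that $M$ fails to fit $\mathcal H_t$ with probability at most $1/T$. The same holds for $M_t$, which has the same joint law with $\mathcal H_t$.

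Suppose both fit, and let $\mathcal S$ be the scope of $\pi_t$. Couple the two models under $\pi_t$, one variable at a time. Their decision rules agree, and corresponding rows differ by at most $\sqrt{2|\Omega_V|L/\bar n}$ in total variation. Thus

$$|e_t|\le\mathbb E_M^{\pi_t}\sum_{\tau\in\mathcal T_{\mathcal S}}\sqrt{2|\Omega_V|L/\bar n_\tau},$$

where $\bar n_\tau$ refers to the row visited in episode $t$. By Jensen's inequality and Cauchy–Schwarz,

$$e_t^2\le\Delta\;\mathbb E_M^{\pi_t}\sum_{\tau\in\mathcal T_{\mathcal S}}\frac{2|\Omega_V|L}{\sqrt{|\tau|}\;\bar n_\tau}.$$

Over all visits to one row, the values $1/\bar n$ sum to at most $2+\ln T\le L$. Table $\tau$ has $|\tau|/|\Omega_V|$ rows. Episodes in which either model fails to fit contribute at most $2$ in expectation. Therefore

$$\mathbb E\sum_te_t^2\le2\Gamma L^2+2.$$

Since $\Gamma L^2\ge8$, (4) completes the proof. ∎

**Proof of Theorem 4.** For a policy with scope $\mathcal S$, the probability $P_M^\pi(\boldsymbol v)$ equals $Q_M[\boldsymbol V\setminus\boldsymbol X(\mathcal S)](\boldsymbol v)$ times a factor in $[0,1]$ that does not depend on $M$. Hence $\mathrm{dist}$ is at most the $\ell_1$ distance between these finitely many bounded c-factor entries. The class is therefore totally bounded.

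For fixed structural functions, the entries are continuous in the exogenous probabilities. So every ball has positive $\rho_{\rm can}$-mass.

Apply the density version of Thm. 2 with $\rho_0=\rho_{\rm can}$, $p=2$, $\eta=1$, $T_j=2^{2^j}$, $w_0=1-\varepsilon$ and $w_j=\varepsilon/(j(j+1))$. Given $T\ge2$, take the least $j\ge1$ with $T_j\ge T$. Then $T_j\le T^2$ and $j\le1+\log_2\log_2T$. By Prop. 1 and $\ln(2DT^4)\le4\ln(DT)$,

$$R_2(T,\rho,M)\le144\,\Gamma\lambda_T^2/\varepsilon+1\le145\,\Gamma\lambda_T^2/\varepsilon.$$

Cauchy–Schwarz gives $R\le\sqrt{TR_2}$. Every deployed policy is deterministic, so also $R\le R_2/\gamma_M$. ∎

**Proof of Proposition 2.** Throughout, $C$ denotes a universal constant that may change between lines. Let $V^*_{N,h}$ and $V^\pi_{N,h}$ be the value functions of a model $N$. They lie in $[0,1]$ and vanish at $h=H+1$.

For a triple $(h,s,a)$ visited $n$ times before episode $t$, let $x=L/\max\{n,1\}$. Let $\hat P$ be its empirical transition law, uniform if $n=0$. Write $Pf$ for the mean of $f$ under $P$. Say that $N$ *fits* if

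$$|(\hat P-P_N)f|\le\sqrt{2x\,\mathrm{Var}_{P_N}(f)}+x$$

at every triple, both for $f=V^*_{N,h+1}$ and for the indicator of each state. Bernstein's inequality and a union bound show that $M$ fails to fit with probability at most $1/T$. The same holds for $M_t$.

At the triple visited in step $h$ of episode $t$, let $P$ and $P'$ be the transition laws of $M$ and $M_t$. Put

$$v=V^*_{M,h+1},\quad u=V^*_{M_t,h+1},\quad \delta=(P'-P)u,\quad \sigma^2=\mathrm{Var}_P(v),\quad \xi=P(u-v)^2.$$

The Bellman equations give

$$\big(V^*_{M_t,h}-V^{\pi_t}_{M,h}\big)(s)=\mathbb E_M^{\pi_t}\Big[\sum_{i\ge h}\delta_{t,i}\,\Big|\,s_h=s\Big]. \tag{5}$$

By (4), $\bar R=\mathbb E\sum_{t,h}\delta$.

*One step.* Suppose both models fit. The indicator conditions and $\sqrt{2xy}\le y/2+x$ give $P'(s')\le3P(s')+8x$ for each state $s'$. Consequently,

$$\mathrm{Var}_{P'}(u)\le P'(u-Pv)^2\le6\sigma^2+6\xi+8Sx.$$

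The indicator conditions and Cauchy–Schwarz also give $|(\hat P-P)(u-v)|\le\sqrt{2Sx\xi}+Sx$. Now write

$$\delta=(P'-\hat P)u+(\hat P-P)v+(\hat P-P)(u-v).$$

It follows that

$$|\delta|\le C\big(\sqrt{x\sigma^2}+\sqrt{Sx\xi}+Sx\big). \tag{6}$$

Since $|\delta|,\sigma^2,\xi\le1$, this also implies $\delta^2\le CSx$.

Let $J=HSAL^2$. Summing harmonic series gives $\sum_{t,h}x\le CJ$. Episodes in which a model fails to fit contain at most $2H$ steps in expectation. Hence $\mathbb E\sum_{t,h}\delta^2\le CSJ$.

*The variances.* Rewards are nonnegative, so $V^*_{M,h}(s_h)\ge Pv$. Within an episode, telescoping twice gives

$$\mathbb E\sum_h\sigma^2\le\mathbb E\sum_h\big[V^*_{M,h}(s_h)^2-(Pv)^2\big]\le2\,\mathbb E\sum_h\big[V^*_{M,h}(s_h)-Pv\big]\le2.$$

*The terms $\xi$.* Let $z=V^{\pi_t}_{M,h+1}$, so that $(u-v)^2\le2(u-z)^2+2(v-z)^2$. By (5) and Cauchy–Schwarz,

$$\mathbb E(u-z)^2(s_{h+1})\le H\,\mathbb E\sum_i\delta_{t,i}^2.$$

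By the Bellman optimality equation, $\mathbb E(V^*_{M,h}-V^{\pi_t}_{M,h})(s_h)$ is nonincreasing in $h$. Since $0\le v-z\le1$, we get $\mathbb E(v-z)^2(s_{h+1})\le\mathbb Eg_M(\pi_t)$. Summing over steps and episodes gives

$$\mathbb E\sum_{t,h}\xi\le CH^2SJ+2H\bar R.$$

*Conclusion.* Sum (6) and apply Cauchy–Schwarz:

$$\bar R\le C\Big(\sqrt{JT}+\sqrt{SJ\,(H^2SJ+H\bar R)}+SJ\Big)\le\frac{\bar R}2+C\big(\sqrt{JT}+HSJ\big).$$

Rearranging proves the claim. ∎

### A.3 Failure of the Canonical Prior

**Proof of Theorem 1.** Fix the structural functions $f$. Each state $u$ of $U_2$ belongs to the stratum $f_W(u)$. Its *profile* is the zero-one vector, indexed by $(z,w,x,y)$, that marks the natural outcome of $u$ for each $z$. The vector $q=(P(w,x,y\mid z))$ is the average of the profiles under $P(U_2)$.

Let $\phi_{w,i}$ be the profile of type $i$ in stratum $w$. The vectors $\phi_{w,1},\phi_{w,2},\phi_{w,3}$ have disjoint supports, and $\phi_{w,2}+\phi_{w,3}=\phi_{w,4}+\phi_{w,5}$. Thus both $M^*$ and $M'$ induce

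$$q^*=\sum_w(a_w\phi_{w,1}+b_w\phi_{w,2}+c_w\phi_{w,3}).$$

The model $M^*$ uses twelve latent states. In it, $\mathrm{do}(X=1)$ beats observation by $\frac18\sum_w(a_w+c_w-b_w)>0.04$.

Let $\theta_M$ be the observational joint law of $M$, and let $\theta^*=\theta_{M^*}$. Let $\mathcal E$ be the set of models in which observation is not the unique optimal policy.

*Step 1: as $r\to0$,*

$$\rho\big(\mathcal E\cap\{\|\theta_M-\theta^*\|_1\le r\}\big)=O(r^{12}). \tag{7}$$

There are finitely many $f$, and each generates a compact set of laws. For small $r$, only those $f$ that can generate $\theta^*$ matter. Fix one.

Its profiles in stratum $w$ span a rational subspace containing $a_w\phi_{w,1}+b_w\phi_{w,2}+c_w\phi_{w,3}$. By rational independence, every rational linear form that vanishes on this subspace vanishes on $\phi_{w,1},\phi_{w,2},\phi_{w,3}$. So the subspace contains all three vectors.

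Suppose it has dimension three in some stratum. By disjointness of supports, every profile in that stratum is one of those three vectors. Each of them shows both values of $X$, so it determines the response type. For $\theta_M$ sufficiently close to $\theta^*$, the probabilities of $Y=0$ then satisfy the following bounds.

- Under observation, the probability is close to $\frac18\sum_w(a_w+c_w)+\frac78\sum_wb_w$, and is below $0.36$.
- Under $\mathrm{do}(X=0)$, it is at least $P(X=0,Y=0\mid Z=0)>0.39$.
- Under $\mathrm{do}(X=1)$, each stratum $w$ contributes at least $q(w,1,0\mid z=1)$. The three-dimensional stratum contributes $q(w,1,0\mid z=0)$ in addition. The total exceeds $0.39$.

Randomized interventions are mixtures of the last two, so these models lie outside $\mathcal E$.

Otherwise, all three subspaces have dimension at least four. They use disjoint coordinates, so the linear map $P(U_2)\mapsto q$ has an image of affine dimension at least eleven. A uniform $P(U_2)$ therefore puts $q$ within $O(r)$ of $q^*$ with probability $O(r^{11})$.

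Independently, $P(Z=0)$ is a nonconstant linear function of $P(U_1)$, and lies within $r$ of $1/8$ with probability $O(r)$. Both events are necessary for $\|\theta_M-\theta^*\|_1\le r$. Since $\rho\le C\rho_{\rm can}$, this proves (7).

*Step 2: a larger set of competing models.* Choose $f$ with $f_Z$ onto and with exactly the nine profiles of $M'$. Under $\rho_{\rm can}$, the nine total masses have a Dirichlet law and $P(Z=0)$ has a Beta law. Their densities are continuous and positive at the values in $M'$.

Hence, for small $r$, a set of models of $\rho$-mass $\Omega(r^9)$ has $\|\theta_M-\theta^*\|_1\le r$. These laws have the same support as $\theta^*$, and by Step 1 the models lie outside $\mathcal E$.

*Step 3: the posterior.* Draw an infinite i.i.d. sequence from $\theta^*$, with empirical laws $\hat\theta_n$. The likelihood of $M$ after $n$ observations is proportional to

$$\Lambda_n(M)=\exp\big(-n\,\mathrm{KL}(\hat\theta_n\|\theta_M)\big)\le1.$$

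By the law of the iterated logarithm, almost surely $\|\hat\theta_n-\theta^*\|_1=O(\sqrt{\ln\ln n/n})$.

Put $r_n=n^{-1/2}\ln n$. For large $n$, Pinsker's inequality gives $\Lambda_n(M)\le e^{-(\ln n)^2/8}$ whenever $\|\theta_M-\theta^*\|_1>r_n$. Together with (7), this yields

$$\int_{\mathcal E}\Lambda_n\,d\rho\le n^{-6+o(1)}.$$

On the set from Step 2 with $r=n^{-1/2}$, the positive entries of $\theta_M$ are bounded away from zero. Bounding KL by the $\chi^2$ divergence gives $n\,\mathrm{KL}(\hat\theta_n\|\theta_M)=O(\ln\ln n)$ there. Hence

$$\int\Lambda_n\,d\rho\ge n^{-9/2-o(1)}.$$

The posterior probability $\epsilon_n$ of $\mathcal E$ is therefore at most $n^{-3/2+o(1)}$, almost surely.

*Step 4: no intervention.* The models in Step 2 have positive likelihood after every finite sample, so $\epsilon_n<1$ for all $n\ge0$. Since $\sum_n\epsilon_n<\infty$, the product $\prod_n(1-\epsilon_n)$ is positive almost surely.

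Supply the i.i.d. sequence to the learner for as long as it observes. It observes forever with probability at least $c_0=\mathbb E\prod_{n\ge0}(1-\epsilon_n)>0$. Thus $R(T,\rho,M^*)\ge0.04\,c_0T$ for every $T$. ∎

## B Related Work on Priors for Thompson Sampling

**Exact sampling.** Frequentist guarantees for exact Thompson sampling are known for independent arms [6], and for finitely supported priors that contain the true model, under further assumptions [22]. Failures that depend on the prior appear in [23, 24]. The recent competitive bound of [30] is Bayesian and concerns independent arms. Thm. 1 uses the familiar dimension penalty in marginal likelihoods [28], applied to the response types of [27].

**Optimistic tilting.** The closest positive results are feel-good and optimistic posterior sampling [10, 11]. They favor models with a high optimal value, and in problems without contexts this bonus can be read as a change of prior. They are explicit, but the strength of the bonus is tuned to the horizon and the likelihood is modified. Thm. 3 keeps the exact likelihood, applies to any Bayesian bound that is uniform over priors, and allows one prior for all horizons. Thm. 1 shows that a tilt of fixed strength does not repair $\rho_{\rm can}$.

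**Bayesian and minimax regret.** Minimax duality turns Bayesian bounds into the existence of some algorithm with a worst-case guarantee [19]. Xu and Zeevi [12] obtain algorithms by optimizing a new belief in each round. Worst-case priors for reinforcement learning are studied in [21]. For prediction with few experts, [20] relates the optimal algorithm to probability matching against an optimal adversary. We know of no earlier general result that gives the guarantee to exact Thompson sampling with one fixed prior.

**Tools.** The single-horizon fixed-point step is a form of Ky Fan's minimax inequality [13], and REWEIGHT is a logit response in the sense of [26]. Sensitivity of Thompson sampling to its prior is studied quantitatively in [15], with much better dependence on the horizon than Lem. 3 needs. Deriving both worst-case and gap-dependent bounds from squared gaps follows [29].
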